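\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\U}{\mathbb U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title[When is a sampled-data system control-affine?]{When is a sampled-data system control-affine? Hidden Koopman invariance and rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kernel EDMD avoids Koopman-invariant dictionaries in predictive control, but assumes a control-affine discrete-time system. We ask which control-affine plants keep this form under zero-order hold for all small sampling times. We prove that, for every constant input, a smooth, strongly accessible plant of this kind has a finite invariant dictionary containing the state. If its linearization at an equilibrium is nonresonant, a generic condition, the plant is linear. For controllable single-input linearizations with simple nonzero eigenvalues, we determine exactly when nonlinear examples exist. For analytic nonlinear plants with nonresonant linearization, we bound the error of all control-affine surrogates from below at small sampling times.
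\end{abstract}

\maketitle

\section{Introduction}

\noindent Koopman-based control replaces a nonlinear plant by a model for the evolution of observables, typically learned by extended dynamic mode decomposition (EDMD). For a control-affine differential equation the Koopman generator is affine in the input, which leads to bilinear surrogates~\cite{POR}. Guarantees for these surrogates often assume that a finite dictionary is Koopman invariant, see~\cite{GP,BGSW}. Bold, Schaller, Schimperna, and Worthmann~\cite{BSSW} dispensed with this assumption in model predictive control (MPC) by means of kernel EDMD (kEDMD); see~\cite{SWSBM} for the step from practical to asymptotic stability. The error bound of~\cite{BSSW} requires instead that the \emph{discrete-time} system is control-affine. For a sampled plant, this is known to hold up to an error of order $\Delta t^2$ in the sampling time, see \cite[Remark~2]{BSSW} and~\cite{PSWPN}. For which plants does it hold exactly? And is this requirement really unrelated to invariance?

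The closest results that we know characterize exact lifted models. Shang, Haseli, Cort\'es, and Zheng~\cite{SHCZ} treat discrete-time systems whose multi-step predictions are affine in the entire input sequence, with \emph{constant} input matrices. They obtain a cascade structure, and finite-dimensional invariance is an additional condition in their theory. Heeg and Worthmann~\cite{HW} give hypotheses under which only affine-linear plants have an exact linear Koopman model. Lie-algebraic conditions for linear and bilinear embeddings are derived in~\cite{Deka,KS}. The effect of sampling on another structural property, feedback linearizability, was studied in~\cite{AJLMS}. In our question, no lifted model is given, the input is constant in time, and the input matrix may depend arbitrarily on the state.

Call a plant with $n$ states and $m$ inputs \emph{affinely sampled} if its sampled-data system is control-affine for all small sampling times. We prove the following for smooth, strongly accessible plants.
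\begin{itemize}
\item[1)] If the plant is affinely sampled, then, for each constant input, the state lies in an invariant dictionary of dimension less than $4^{n+m}$. The dictionary may depend on the input, but one Koopman matrix serves for all inputs. Moreover, the vector field is algebraic. The invariance statement extends to all continuous observables whose predictions have bounded polynomial degree in the input, and in this form it has a converse (Theorem~\ref{thm:inv}).
\item[2)] If the linearization at an equilibrium is nonresonant, an affinely sampled plant is linear (Theorem~\ref{thm:rigid}). For analytic nonlinear plants with such a linearization, every control-affine surrogate has error at least $c\,\Delta t^{(n+1)(n+2)/2}$ for small $\Delta t$, whatever the data (Theorem~\ref{thm:floor}).
\item[3)] For a controllable single-input linearization with simple nonzero eigenvalues, nonlinear affinely sampled plants exist exactly when the eigenvalues satisfy an additive relation and do not belong to one of three exceptional families (Theorem~\ref{thm:class}). In the plane, we list all local single-input examples with controllable linearization (Theorem~\ref{thm:plane}).
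\end{itemize}
Two limitations are intrinsic, as shown in Section~\ref{sec:ex}. Control-affinity at one sampling time does not imply invariance, and there need not be one dictionary that is invariant for all inputs.
\\

\noindent\textbf{Notation}. We write $[1:n]=\{1,\dots,n\}$, and smooth means $C^\infty$. Vector fields act on functions by differentiation, $e^{sY}$ is the local flow of $Y$, and $\partial_y$ is the derivative in the constant direction $y$. A \emph{form} is a homogeneous polynomial. The \emph{leading form} of a smooth function $\Psi$ at $z$ is its lowest nonzero homogeneous Taylor term, and $\ord_z\Psi$ is its degree. If the Taylor series vanishes, then $\ord_z\Psi=\infty$.

\section{Sampled-data systems and control-affinity}

\noindent Let $\Omega\subseteq\R^n$ be open and connected, and let $\U\subseteq\R^m$ be an open convex neighborhood of the origin. We consider the plant
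\begin{equation}\label{eq:CS}\tag{CS}
\dot x=f(x)+G(x)u
\end{equation}
with smooth maps $f$ and $G=[g_1\mid\dots\mid g_m]$ on $\Omega$. Let $F_t(x,u)$ be the solution at time $t$ for the initial state $x$ and the constant input $u$. The sampled-data system is $x^+=F_{\Delta t}(x,u)$. The Koopman operators $\psi\mapsto\psi\circ F_t(\cdot,u)$ have the generator $L_u=(f+Gu)\cdot\nabla$.

\begin{assumption}[Strong accessibility]\label{a:acc}
The smallest Lie algebra of vector fields that contains $g_1,\dots,g_m$ and is stable under $[f,\cdot\,]$ spans $\R^n$ at every point of $\Omega$.
\end{assumption}

This holds, e.g., near an equilibrium with controllable linearization. We regard the input as a frozen state and set
\[
M=\Omega\times\U,\qquad N=n+m,\qquad z=(x,u),\qquad X(z)=(f(x)+G(x)u,\,0).
\]
The local flow of $X$ is $\Phi_t(x,u)=(F_t(x,u),u)$.

\begin{definition}\label{def:W}
For $p\in\N$, let $W_p$ consist of all continuous $\Psi:M\to\R$ with the following property. Each point of $M$ has an open neighborhood $O\times V$ and a time $\tau>0$ such that
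\[
V\ni u\mapsto\Psi(\Phi_t(x,u))
\]
is a polynomial of degree at most $p$ for all $x\in O$ and $t\in[0,\tau]$. Let $\cA_p\subseteq C(\Omega)$ consist of the elements of $W_p$ that do not depend on $u$. The plant is \emph{affinely sampled} if $x_1,\dots,x_n\in\cA_1$.
\end{definition}

Thus, $\cA_1$ is the space of observables on which the Koopman operator is exactly affine in the input for small sampling times. Each $W_p$ is a vector space of functions that are polynomial in $u$. We have $1,u_1,\dots,u_m\in W_1$ and $W_pW_{p'}\subseteq W_{p+p'}$. Differentiation with respect to $t$ shows
\begin{equation}\label{eq:XW}
X\Psi\in W_p\qquad\text{for every smooth }\Psi\in W_p.
\end{equation}

\noindent\textbf{Recap of bracket-generating families}. Let $\cZ$ be a family of smooth vector fields on a connected open set $\cO\subseteq\R^N$ whose iterated brackets span $\R^N$ everywhere. We use two classical facts, see \cite{Krener} and \cite[Chapters~5 and~8]{AS}.
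\begin{itemize}
\item (Chow--Rashevskii) Any two points of $\cO$ are joined by finitely many pieces of integral curves of fields in $\cZ$, traversed in either direction.
\item (Krener) For every $z\in\cO$, there are $Y_1,\dots,Y_N\in\cZ$ and $s^*\in\R^N$ such that
\begin{equation}\label{eq:Theta}
\Theta_z(s)=e^{s_NY_N}\circ\dots\circ e^{s_1Y_1}(z)
\end{equation}
is defined near $s^*$ and has an invertible derivative at $s^*$.
\end{itemize}

\section{Hidden invariance}

\noindent In this section, Assumption~\ref{a:acc} is in force. In view of~\eqref{eq:XW}, our task is to show that $W_p$ is a finite-dimensional space of smooth functions. Lemma~\ref{lem:br} shows that its elements are polynomial along many curves. Proposition~\ref{prop:ord} deduces smoothness and bounds their order of vanishing.

\begin{lemma}\label{lem:br}
Let $\Psi\in W_p$ and $z_0\in M$. There is a bracket-generating family $\cZ$ on a connected open neighborhood $\cO$ of $z_0$ such that $s\mapsto\Psi(e^{sY}z)$ is a polynomial of degree at most $p$ for all $Y\in\cZ$ and $z\in\cO$.
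\end{lemma}

\begin{proof}
Take $O\times V$ and $\tau$ from Definition~\ref{def:W} at $z_0=(x_0,u_0)$. After decreasing $\tau$, there is a neighborhood $\cO$ of $z_0$ with $\Phi_{-t}(\cO)\subseteq O\times V$ for $t\in[0,\tau]$. On $\cO$, define
\[
Z_{t,j}=(\Phi_t)_*\partial_{u_j},\qquad t\in[0,\tau],\ j\in[1:m].
\]
The integral curves of $Z_{t,j}$ are $s\mapsto\Phi_t(x,u+se_j)$, and $\Psi$ has degree at most $p$ along them.

Let $E\subseteq\R^N$ be spanned by the values at $z_0$ of these fields and their iterated brackets. We have $\partial_t^kZ_{t,j}|_{t=0}=(-1)^k\operatorname{ad}_X^k\partial_{u_j}$. Let $\mathfrak l$ be the Lie algebra generated by the fields $\operatorname{ad}_X^k\partial_{u_j}$, $k\ge0$. Differentiating an iterated bracket with respect to each of its time parameters shows $\mathfrak l(z_0)\subseteq E$.

The algebra $\mathfrak l$ is stable under $\operatorname{ad}_X$. Restrict its elements with vanishing $u$-component to $\Omega\times\{u_0\}$. This gives a Lie algebra that contains $g_j=[\partial_{u_j},X]$ and is stable under the bracket with $f+Gu_0$, hence also with $f$. By Assumption~\ref{a:acc}, it spans $\R^n$ at $x_0$. Since $\partial_{u_j}\in\mathfrak l$, we get $E=\R^N$. The rank condition is open, so it remains to shrink $\cO$.
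\end{proof}

The next proof tracks the order of vanishing along chains of curves. This idea comes from degree bounds for Fano manifolds, see~\cite{Nadel}.

\begin{proposition}[Smoothness and order of vanishing]\label{prop:ord}
Every $\Psi\in W_p$ is smooth. If $\Psi\neq0$, then $\ord_z\Psi\le Np$ for all $z\in M$. Consequently,
\begin{equation}\label{eq:dim}
\dim W_p\le D_p:=\binom{N+Np}{N}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $z_0\in M$, take $\cZ$ and $\cO$ from Lemma~\ref{lem:br}, and choose $Y_1,\dots,Y_N$ and $s^*$ as in~\eqref{eq:Theta} for $z_0$. There are a neighborhood $\cO'$ of $z_0$ and an open box $I=I_1\times\dots\times I_N\ni s^*$ such that $(z,s)\mapsto(z,\Theta_z(s))$ is a diffeomorphism of $\cO'\times I$ onto an open set.

Choose $w_k\in C_c^\infty(I_k)$ such that $\int w_k(s)P(s)\,\mathrm ds=P(0)$ for all polynomials $P$ of degree at most $p$. This is possible because the monomials are linearly independent on $I_k$. Integrating first in $s_N$, then in $s_{N-1}$, and so on, we obtain
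\[
\Psi(z)=\int_I\Psi(\Theta_z(s))\prod_{k=1}^Nw_k(s_k)\,\mathrm ds\qquad\forall\,z\in\cO'.
\]
The substitution $z'=\Theta_z(s)$ turns the right-hand side into $\int w(z,z')\Psi(z')\,\mathrm dz'$. The kernel $w$ is smooth and compactly supported in $z'$, locally uniformly in $z$. Hence $\Psi$ is smooth.

For $Y\in\cZ$, Lemma~\ref{lem:br} now gives $\Psi\circ e^{sY}=\sum_{k=0}^p\frac{s^k}{k!}Y^k\Psi$ on the domain of $e^{sY}$. Since $e^{sY}$ is a local diffeomorphism,
\begin{equation}\label{eq:loss}
\ord_{e^{sY}z}\Psi\ \ge\ \ord_z\Psi-p .
\end{equation}
By~\eqref{eq:loss} and the Chow--Rashevskii theorem, the set of points at which $\Psi$ has infinite order is open. It is also closed, so it is empty unless $\Psi=0$.

Suppose that $\ord_{z_0}\Psi>Np$. Applying~\eqref{eq:loss} $N$ times shows that $\Psi$ vanishes on the open set $\Theta_{z_0}(I)$. Thus $\Psi=0$. Therefore, an element of $W_p$ is determined by its Taylor polynomial of degree $Np$ at $z_0$, which proves~\eqref{eq:dim}.
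\end{proof}

\begin{theorem}[Hidden invariance]\label{thm:inv}
Let the smooth plant~\eqref{eq:CS} satisfy Assumption~\ref{a:acc}.
\begin{enumerate}[(a)]
\item For every $p\in\N$, there are $D\le D_p$, a matrix $\Lambda\in\R^{D\times D}$, and a smooth map $\zeta:M\to\R^D$ of degree at most $p$ in $u$ such that
\begin{equation}\label{eq:lift}
\zeta(F_t(x,u),u)=e^{t\Lambda}\zeta(x,u)
\end{equation}
as long as the solution exists, and every $\psi\in\cA_p$ equals $c^\top\zeta$ for some $c\in\R^D$. In particular, for each $u\in\U$, the components of $\zeta(\cdot,u)$ span an $L_u$-invariant space containing $\cA_p$.
\item A continuous observable $\psi$ belongs to some $\cA_p$ if and only if it is smooth and there is one nonzero polynomial $\chi$ with $\chi(L_u)\psi=0$ for all $u\in\U$.
\item If the plant is affinely sampled, then $F_t(x,u)=Ce^{t\Lambda}\zeta(x,u)$ with a constant matrix $C$, a map $\zeta$ affine in $u$, and $D<4^{n+m}$. Moreover, each component $\Psi$ of $f(x)+G(x)u$ satisfies $P(x,u,\Psi(x,u))=0$ on $M$ for some nonzero polynomial $P$.
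\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Proposition~\ref{prop:ord} and~\eqref{eq:XW}, $X$ maps the finite-dimensional space $W_p$ into itself. For a basis $\zeta$ we get $X\zeta=\Lambda\zeta$, which integrates to~\eqref{eq:lift}.

(b) For $\psi\in\cA_p$, take the characteristic polynomial of $\Lambda$. Conversely, if $\chi(L_u)\psi=0$, then $t\mapsto\psi(F_t(x,u))$ is annihilated by $\chi(\mathrm d/\mathrm dt)$. Hence it equals $\sum_{k<\deg\chi}c_k(t)L_u^k\psi(x)$ with functions $c_k$ that depend only on $\chi$. This is a polynomial in $u$ of degree less than $\deg\chi$.

(c) The first claim is (a) with $p=1$, since $\binom{2N}{N}<4^N$. For the second, we use Siegel's counting argument~\cite{Siegel}. The $N+1$ functions $z_1,\dots,z_N$ and $\Psi=Xx_i$ belong to $W_1$. Their $\binom{N+1+p}{N+1}$ monomials of degree at most $p$ therefore belong to $W_p$. As $D_p=O(p^N)$, these monomials are linearly dependent for large $p$.
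\end{proof}

\section{Rigidity at an equilibrium}

\noindent In this section and the next, let $0\in\Omega$ and $f(0)=0$, and set $A=Df(0)$ and $B=G(0)$. The plant is \emph{linear} if $f(x)+G(x)u=Ax+Bu$. The linearization of $X$ and its \emph{step responses} are
\[
\widehat A=\begin{pmatrix}A&B\\0&0\end{pmatrix},\qquad y_v(t)=e^{t\widehat A}\binom0v=\binom{\int_0^te^{sA}Bv\,\mathrm ds}{v},\quad v\in\R^m .
\]

\begin{definition}
Let $\cQ$ be the space of complex quadratic forms in $z$ that vanish on all step responses. The pair $(A,B)$ is \emph{nonresonant} if $\cQ=\{0\}$.
\end{definition}

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and put $\lambda_0=0$ and $R=\binom{n+2}{2}$. We will use the \emph{Sidon condition}
\begin{equation}\label{eq:S}\tag{S}
\text{the $R$ sums }\lambda_i+\lambda_j,\ 0\le i\le j\le n,\text{ are pairwise distinct.}
\end{equation}
If $\lambda_1,\dots,\lambda_n$ are simple and nonzero, as is the case under~\eqref{eq:S}, we choose left eigenvectors $\pi_i$ and set
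\[
\xi_i=\pi_ix+\beta_i(u),\qquad\beta_i(u)=\pi_iBu/\lambda_i .
\]
Then $(\xi,u)$ are complex linear coordinates, and $\xi_i\circ e^{t\widehat A}=e^{\lambda_it}\xi_i$.

\begin{lemma}\label{lem:sidon}
A controllable pair that satisfies~\eqref{eq:S} is nonresonant. In particular, nonresonance holds on an open dense set of pairs.
\end{lemma}

\begin{proof}
Controllability gives $\beta_i\neq0$. Write $q\in\cQ$ as $\sum_{1\le i\le j}c_{ij}\xi_i\xi_j+\sum_{i\ge1}\xi_ic_i(u)+c_0(u)$. On $y_v(t)$ we have $\xi_i=e^{\lambda_it}\beta_i(v)$ and $u=v$. By~\eqref{eq:S}, the exponentials in $q(y_v(t))$ are distinct. So the polynomials $c_{ij}\beta_i\beta_j$, $\beta_ic_i$, and $c_0$ vanish, and $q=0$.
\end{proof}

The link between $W_1$ and $\cQ$ is the system of equations
\begin{equation}\label{eq:symbol}
\partial_{y_v(t)}^2P=0\qquad\forall\,t\in\R,\ v\in\R^m .
\end{equation}

\begin{lemma}[Leading forms]\label{lem:lead}
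The following holds for real- or complex-valued functions.
\begin{enumerate}[(a)]
\item If a smooth $\Psi\in W_1$ has finite order at the origin, its leading form satisfies~\eqref{eq:symbol}.
\item If a form $P$ of degree $d\ge2$ satisfies~\eqref{eq:symbol}, its partial derivatives of order $d-2$ lie in $\cQ$. In the nonresonant case, $P=0$.
\item If $\dim\cQ\le2$ and every nonzero element of $\cQ$ has rank at least three, then no nonzero form of degree $d\ge3$ satisfies~\eqref{eq:symbol}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $P$ is the leading form of $\Psi$, then $P\circ e^{t\widehat A}$ is that of $\Psi\circ\Phi_t$. It is thus affine in $u$ for small $t\ge0$. This is~\eqref{eq:symbol} for these $t$, and for all $t$ by analyticity.

(b) Derivatives of $P$ again satisfy~\eqref{eq:symbol}, and $\partial_y^2q=2q(y)$ for a quadratic form $q$.

(c) Otherwise, (b) gives a nonzero cubic form $P$ whose first derivatives lie in $\cQ$. The kernel of $y\mapsto\partial_yP$ has codimension at most two. Hence $P$ is a polynomial in at most two linear forms, and its first derivatives have rank at most two. So they all vanish, a contradiction.
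\end{proof}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let the smooth plant~\eqref{eq:CS} satisfy Assumption~\ref{a:acc}, and let $(A,B)$ be nonresonant.
\begin{enumerate}[(a)]
\item The plant is affinely sampled if and only if it is linear.
\item We have $\dim\cA_1\le n+1$. If $\cA_1$ separates the points of $\Omega$, there is a smooth $T:\Omega\to\R^n$ with $T(0)=0$, $DT(0)=I$, and $DT\cdot(f+Gu)=AT+Bu$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:ord} and Lemma~\ref{lem:lead}, an element of $W_1$ is determined by its value and gradient at the origin. This gives $\dim\cA_1\le n+1$.

Suppose that $T$ has components in $\cA_1$, with $T(0)=0$ and $DT(0)=I$. The components of $XT-AT-Bu$ lie in $W_1$ and have order at least two at the origin, so they vanish. The choice $T(x)=x$ proves the nontrivial direction of (a).

If $\cA_1$ separates points, a basis of $\cA_1$ modulo constants maps $\Omega$ continuously and injectively into $\R^{\dim\cA_1-1}$. Invariance of domain gives $\dim\cA_1=n+1$. So every value and gradient at the origin is attained, and $T$ exists.
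\end{proof}

By (b), a change of dictionary helps only if the plant is locally a linear system in other coordinates. We next quantify the defect. Let $\mathbb X\subset\Omega$ and $\U_0\subset\U$ be compact neighborhoods of the origin. For a bounded map $H:\mathbb X\times\U_0\to\R^n$, set
\[
|H|_*=\inf_{a,\Gamma}\ \sup_{(x,u)\in\mathbb X\times\U_0}\|H(x,u)-a(x)-\Gamma(x)u\|,
\]
where $a$ and $\Gamma$ range over all maps from $\mathbb X$ to $\R^n$ and $\R^{n\times m}$. Then $|F_t|_*$ is a lower bound on the uniform error of every control-affine surrogate.

\begin{theorem}[Error floor]\label{thm:floor}
Let the plant be real-analytic and not linear, and let $(A,B)$ be nonresonant.
\begin{enumerate}[(a)]
\item There are $c>0$ and an integer $2\le\kappa\le R$ with $|F_t|_*=c\,t^\kappa+O(t^{\kappa+1})$ as $t\searrow0$.
\item If, in addition, the eigenvalues of $A$ are real and satisfy~\eqref{eq:S}, there are at most $R-2$ sampling times $t>0$ for which $F_t$ is affine in $u$ near the origin.
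\end{enumerate}
\end{theorem}

\begin{proof}
Let $P\neq0$ be the vector-valued leading form of $f+Gu-Ax-Bu$, of degree $d\ge2$. By variation of constants, the Taylor term of degree $d$ of $F_t$ is $\int_0^te^{(t-s)A}P(e^{s\widehat A}z)\,\mathrm ds$. Hence the term of degree $d-2$ of $\partial_{(0,v)}^2F_t$ is $e^{tA}H_v(t,\cdot)$ with
\begin{equation}\label{eq:H}
H_v(t,z)=\int_0^te^{-sA}\big(\partial^2_{y_v(s)}P\big)(e^{s\widehat A}z)\,\mathrm ds .
\end{equation}

(a) Suppose that $X^kx=\partial_t^kF_t|_{t=0}$ is affine in $u$ for all $k\le R$. Then the coefficients of $H_v(t,\cdot)$ vanish to order at least $R+1$ at $t=0$. By~\eqref{eq:H}, those of $\partial^2_{y_v(t)}P$ vanish to order at least $R$.

The components of $y_v$ solve the scalar linear differential equation with characteristic polynomial $s\det(sI-A)$. The products of two solutions span a space of dimension at most $R$ that is closed under differentiation. By the Cayley--Hamilton theorem, its elements solve a linear differential equation with constant coefficients of order at most $R$. The coefficients of $\partial^2_{y_v(t)}P$ lie in this space and therefore vanish identically. This contradicts Lemma~\ref{lem:lead}(b).

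So there is a least $\kappa\le R$ for which $X^\kappa x$ is not affine in $u$, and clearly $\kappa\ge2$. By analyticity, $X^\kappa x$ is not affine on $\U_0$ for some $x\in\mathbb X$. Thus $c:=|X^\kappa x|_*/\kappa!$ is positive. The seminorm $|\cdot|_*$ is dominated by the supremum norm and vanishes on $X^kx$ for $k<\kappa$. Taylor expansion of $F_t$ in $t$ gives the claim.

(b) By Lemma~\ref{lem:lead}(b), there are $v$, $r$, and a monomial $\xi^\alpha u^{\alpha'}$ whose coefficient $h(s)$ in $\pi_r\partial^2_{y_v(s)}P$ is not identically zero. We take the $\pi_i$ real. Then $h$ is a real linear combination of the $R$ functions $e^{(\lambda_i+\lambda_j)s}$ and has at most $R-1$ real zeros. One of them is $s=0$, because $P$ is affine in $u$. The coefficient of the same monomial in $\pi_rH_v(t,\cdot)$ is
\[
\int_0^te^{(\alpha\cdot\lambda-\lambda_r)s}h(s)\,\mathrm ds .
\]
By Rolle's theorem, it has at most $R-2$ positive zeros. It vanishes whenever $F_t$ is affine in $u$ near the origin.
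\end{proof}

\begin{remark}[Consequence for kEDMD-MPC]
In \cite[Definition~2]{BSSW}, an arbitrarily small neighborhood of the origin is reached by making the uniform model error small enough. For the plants of Theorem~\ref{thm:floor} and any sufficiently small fixed sampling time, this error stays above $|F_{\Delta t}|_*>0$ for all fill distances and cluster radii. This limits what such an error bound can certify. It does not assert that the closed loop is unstable.
\end{remark}

\section{Resonant single-input plants}

\noindent We now examine to what extent nonresonance is necessary. Let $m=1$, and let $(A,b)$ with $b=B$ be controllable. Plants are considered on small connected neighborhoods of the origin, where Assumption~\ref{a:acc} holds. We call $(A,b)$ \emph{rigid} if every smooth, affinely sampled plant with this linearization is linear near the origin.

Up to and including Theorem~\ref{thm:class}, the eigenvalues of $A$ are simple and nonzero. We normalize $\pi_ib=\lambda_i$, so that $\xi_i=\pi_ix+u$, and put $\xi_0=u$. Conjugate eigenvalues then have conjugate coordinates. Since $\xi_i=e^{\lambda_it}v$ on $y_v(t)$, the space $\cQ$ is spanned by the forms
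\begin{equation}\label{eq:rel}
\xi_i\xi_j-\xi_k\xi_l\quad\text{with}\quad\lambda_i+\lambda_j=\lambda_k+\lambda_l=:\gamma,\quad\{i,j\}\cap\{k,l\}=\emptyset .
\end{equation}
We call the spectrum of $A$ \emph{exceptional} if, for some $\lambda$ with $\re\lambda\neq0$, it equals
\begin{enumerate}[(E1)]
\item $\{\lambda,2\lambda\}$ with $\lambda\in\R$,
\item $\{\lambda,\bar\lambda,\lambda+\bar\lambda\}$ with $\lambda\notin\R$, or
\item $\{\lambda,\bar\lambda,2\lambda,2\bar\lambda\}$ with $\lambda\notin\R$.
\end{enumerate}

\begin{proposition}[Nonlinear examples]\label{prop:flex}
If~\eqref{eq:S} fails and the spectrum is not exceptional, there is a nonlinear, affinely sampled plant with rational coefficients and linearization $(A,b)$.
\end{proposition}

\begin{proof}
Let $q$ be a nonzero complex multiple of a form~\eqref{eq:rel}. Then $q\circ e^{t\widehat A}=e^{\gamma t}q$. Moreover, $q(0,u)=0$, so $q$ is affine in $u$.

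\emph{Case 1: $\gamma=0$.} Choose the multiple such that $\re q\neq0$, and write $\re q(x,w)=r_0(x)+r_1(x)w$. The equation $u=w+\re q(x,w)$ has the solution
\[
w(x,u)=\frac{u-r_0(x)}{1+r_1(x)}=u-\re q(x,u)+O(\|z\|^3).
\]
Consider the nonlinear plant $\dot x=Ax+b\,w(x,u)$. The quantity $w+\re q(x,w)$ is conserved by the linear system with constant input $w$. Hence $F_t(x,u)$ is the solution of the linear system with the constant input $w(x,u)$, and it is affine in $u$.

\emph{Case 2: after possibly exchanging $k$ and $l$, there is a nonempty $S\subseteq[1:n]$, closed under conjugation of eigenvalues, with $i\in S\Leftrightarrow k\in S$ and $j\in S\Leftrightarrow l\in S$.} Define $c\in\R^n$ by $\pi_rc=1$ for $r\in S$ and $\pi_rc=0$ otherwise. At the points $(sc,u)$ we have $\xi_i=\xi_k$ and $\xi_j=\xi_l$. So $q$ vanishes on this plane, and there is a linear form $\alpha$ with
\begin{equation}\label{eq:iso}
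q(x+sc,u)=q(x,u)+s\,\alpha(x).
\end{equation}

Suppose first that $Ac=\gamma c$. Then $S$ has only one element, which cannot be among $i,j,k,l$. Choose the multiple such that $\re q\neq0$, and take $\dot x=Ax+bu+c\re q(x,u)$. The coordinates $\xi_i,\xi_j,\xi_k,\xi_l$ evolve as in the linear system. So the nonlinear term equals $c\re(e^{\gamma t}q(x,u))$ along the solution starting at $x$. By variation of constants, $F_t$ is affine in $u$.

Suppose now that $Ac\ne\gamma c$. For each constant $u$, transport the linear system $\dot{\tilde x}=A\tilde x+bu$ by the map $x=\tilde x-c\re q(\tilde x,u)$. By~\eqref{eq:iso}, the inverse map is
\[
\tilde x=x+sc,\qquad s=\frac{\re q(x,u)}{1-\re\alpha(x)},
\]
and both $\tilde x$ and $q(\tilde x,u)$ are affine in $u$ for fixed $x$. Hence so is
\[
F_t(x,u)=e^{tA}\tilde x+\int_0^te^{\tau A}bu\,\mathrm d\tau-c\re\big(e^{\gamma t}q(\tilde x,u)\big).
\]
This is the flow of the control-affine plant $\dot x=Ax+bu+\re\big((A-\gamma I)c\,q(\tilde x,u)\big)$. Its quadratic part is nonzero for a suitable choice of the multiple.

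\emph{No other case occurs.} Assume that no relation~\eqref{eq:rel} has $\gamma=0$ and that Case~2 does not apply to the chosen relation. Group the indices $0,\dots,n$ into classes $[r]$ of conjugate eigenvalues. Consider two graphs on the classes, one with the edges $[i][k]$, $[j][l]$, and one with the edges $[i][l]$, $[j][k]$. Both are connected, since a component not containing $[0]$ would provide $S$. So there are at most three classes.

With two classes, the numbers $\lambda_0,\dots,\lambda_n$ are $0,\lambda$ or $0,\lambda,\bar\lambda$, and there is no relation with $\gamma\neq0$. So there are three classes, and no edge is a loop. After exchanging the two sides of the relation, we may assume $[i]=[j]$, with $[k]$ and $[l]$ being the other two classes. Since $\gamma\neq0$, we have $[i]\neq[0]$, and we may assume $k=0$. Then $\lambda_l=\lambda_i+\lambda_j$ with $\lambda_j\in\{\lambda_i,\bar\lambda_i\}$. Finally, $\re\lambda_i\neq0$, since otherwise $\lambda_i+\bar\lambda_i=\lambda_0+\lambda_0$ would be a relation with $\gamma=0$. Thus the spectrum is exceptional, contrary to the hypothesis.
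\end{proof}

\begin{proposition}[Exceptional spectra]\label{prop:exc}
If the spectrum is exceptional, then $(A,b)$ is rigid.
\end{proposition}

\begin{proof}
Choose indices with $\lambda_i=\lambda$ and $\lambda_l=\lambda_i+\lambda_j=:\gamma$, where $j=i$ in (E1) and (E3), and $\lambda_j=\bar\lambda$ in (E2). Set $q_0=\xi_i\xi_j-u\xi_l$. In (E2) and (E3), $\lambda$ and $\bar\lambda$ are linearly independent over $\R$. Listing the sums shows that $\cQ$ is spanned by the real form $q_0$ in (E1) and (E2), and by $q_0$ and $\bar q_0$ in (E3). In each case, Lemma~\ref{lem:lead}(c) applies.

Assume that an affinely sampled plant with this linearization is not linear. Let $W'$ be the space of complex-valued elements of $W_1$ of order at least two at the origin. It contains all $X\xi_r-\lambda_r\xi_r$, so $W'\neq\{0\}$. By Proposition~\ref{prop:ord} and Lemma~\ref{lem:lead}, taking the quadratic Taylor term embeds $W'$ into $\cQ$. This map commutes with conjugation and intertwines $X$ with its linearization. It is therefore onto; in (E3) we use $\gamma\neq\bar\gamma$ here. Let $q\in W'$ have the quadratic term $q_0$. Then $Xq=\gamma q$, and $W'$ is spanned by $q$ and $\bar q$, which coincide in (E1) and (E2).

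\emph{Step 1: linearizing coordinates.} The eigenvalues of $X$ on $W'$ are $\gamma$ and $\bar\gamma$, and $\lambda$ differs from both. Hence there are $\eta_r\in\xi_r+W'$, $r\in[1:n]$, compatible with conjugation, and $\nu\in\C$ such that
\[
X\eta_i=\lambda\eta_i,\qquad X\eta_l=\gamma\eta_l+\nu q .
\]
Together with their conjugates, these equations cover all indices. Expand $q=q_2+q_3+\dots$ as a formal power series in $(\eta,u)$, so that $q_2=\eta_i\eta_j-u\eta_l$. With $X_0=\sum_r\lambda_r\eta_r\partial_{\eta_r}$, the cubic terms of $Xq=\gamma q$ read
\[
(X_0-\gamma)q_3=\nu\,u\,q_2 .
\]
The operator $X_0-\gamma$ is diagonal on monomials and annihilates $uq_2$. So $\nu=0$, and $X=X_0$.

\emph{Step 2: a quadratic identity.} The series of $q$ now contains only monomials with $X_0$-eigenvalue $\gamma$. These are $u^k\eta_i\eta_j$ and $u^k\eta_l$, $k\ge0$. Thus $q=\rho(u)\eta_i\eta_j-\tilde\rho(u)\eta_l$ with formal series $\rho,\tilde\rho$ and $\rho(0)=1$. In the original coordinates,
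\[
q=a(x)+u\,\theta(x),\qquad a(x)=O(\|x\|^2),\qquad\theta(x)=(\pi_i+\pi_j-\pi_l)x+O(\|x\|^2).
\]
At $x=0$ we have $q=0$ and $\eta_r=u$, which gives $\tilde\rho=u\rho$. With $\sigma=1/\rho$, we obtain
\begin{equation}\label{eq:quadric}
\sigma(u)\,q=\eta_i\eta_j-u\eta_l
\end{equation}
as formal series in $(x,u)$. The right-hand side has degree at most two in $u$. The part of the left-hand side that is linear in $x$ equals $u\sigma(u)(\pi_i+\pi_j-\pi_l)x$. Hence $\sigma(u)=1+\sigma_1u$.

\emph{Step 3: conclusion.} Each $\theta_r:=\partial_u(\eta_r-\xi_r)$ is a linear combination of $\theta$ and $\bar\theta$. The coefficients of $u^2$ in~\eqref{eq:quadric} give
\[
\sigma_1\theta=\theta_i\theta_j+\theta_i+\theta_j-\theta_l .
\]
In (E1) and (E2), $\theta=\bar\theta$ has a nonzero differential at the origin. In (E3), $\theta$ and $\bar\theta$ have independent differentials there. So we may compare terms of equal degree in these variables, and $\theta_i\theta_j=0$. Since $\theta_j$ equals $\theta_i$ or its conjugate, $\theta_i=\theta_j=0$, and then $\theta_l=-\sigma_1\theta$.

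The same independence shows that $\partial_u$ is injective on $W'$. Therefore $\xi_i=\eta_i$ and $\xi_l=\eta_l+\sigma_1q$. It follows that $X\xi_r=\lambda_r\xi_r$ for all $r$. So the plant is linear, a contradiction.
\end{proof}

Lemma~\ref{lem:sidon}, Theorem~\ref{thm:rigid}, and Propositions~\ref{prop:flex} and~\ref{prop:exc} together prove the following classification.

\begin{theorem}\label{thm:class}
Let $(A,b)$ be a controllable single-input pair whose eigenvalues are simple and nonzero. Then $(A,b)$ is rigid if and only if~\eqref{eq:S} holds or the spectrum is exceptional. In particular, for $n\ge5$, rigidity is equivalent to~\eqref{eq:S}.
\end{theorem}

In the plane, we can drop the assumption on the eigenvalues and determine the plants themselves.

\begin{theorem}[Planar plants]\label{thm:plane}
Let $n=2$ and $m=1$, and let the smooth plant have a controllable linearization. It is affinely sampled near the origin if and only if, near the origin, it is linear or a linear change of the state brings it into the form
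\begin{equation}\label{eq:plane}
\dot x=\binom{x_2}{-ax_1+u}+\binom{c_1}{c_2}\,\frac{\frac12x_2^2+\frac a2x_1^2-ux_1}{1+c_2x_1-c_1x_2},\qquad a,c_1,c_2\in\R .
\end{equation}
\end{theorem}

\begin{proof}
We may assume that the linearization is $\dot x_1=x_2$, $\dot x_2=-ax_1-a'x_2+u$. Its unit step response is $y(t)=(t^2/2+O(t^3),\,t+O(t^2),\,1)$. Comparing orders in $t$ shows that $\cQ$ is zero or spanned by one form
\[
q_0=\tfrac12x_2^2-ux_1+\alpha x_1x_2+\beta x_1^2,
\]
which has rank three. Let the plant be affinely sampled and nonlinear. As in Proposition~\ref{prop:exc}, $W'$ is spanned by a real function $q$ with quadratic term $q_0$ and $Xq=\gamma q$. The plant is $\dot x=Ax+bu+cq$ for some $c\in\R^2$. The quadratic terms of $Xq=\gamma q$ give
\[
\alpha=-\gamma,\qquad a'=-\tfrac32\gamma,\qquad2\beta=a+\tfrac12\gamma^2,\qquad\gamma(a-\beta)=0 .
\]
If $\gamma\neq0$, the spectrum is $\{\gamma/2,\gamma\}$, which Proposition~\ref{prop:exc} excludes. So $\gamma=\alpha=a'=0$ and $\beta=a/2$.

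Affinity in $u$ gives $\Phi_t(0,u)=u\,y(t)$ and $q(0,u)=0$, hence $q(u\,y(t))=0$. So each homogeneous Taylor term of $q$ vanishes at infinitely many points of the irreducible projective conic $q_0=0$ and is divisible by $q_0$. The quotients do not depend on $u$, since $q$ is affine in $u$. Thus $q_0=\sigma q$ with a formal series $\sigma=1+\ell x+\sigma'(x)$, where $\sigma'$ has order at least two.

From $Xq=0$ and $Xq_0=q\,\partial_{(c,0)}q_0$ we get $X\sigma=\partial_{(c,0)}q_0$. The linear terms of this identity give $\ell=(c_2,-c_1)$. In particular $\ell c=0$, and the remaining terms give $X\sigma'=0$. If $\sigma'\neq0$, its leading form $P$ is independent of $u$ and satisfies $P\circ e^{t\widehat A}=P$. It then satisfies~\eqref{eq:symbol} and is a multiple of $q_0$ by Lemma~\ref{lem:lead}. This is impossible because $q_0$ depends on $u$. So $\sigma'=0$, and $(1+\ell x)q-q_0\in W_2$ has infinite order at the origin. It vanishes by Proposition~\ref{prop:ord}, which proves~\eqref{eq:plane}.

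Conversely, let $q=q_0/\sigma$ be the fraction in~\eqref{eq:plane}. Direct calculation gives $X\sigma=\partial_{(c,0)}q_0$ and $Xq_0=q\,X\sigma$, so $Xq=0$. Hence $F_t(x,u)=e^{tA}x+\int_0^te^{sA}\,\mathrm ds\,(bu+cq(x,u))$ is affine in $u$.
\end{proof}

\section{Examples}\label{sec:ex}

\noindent\textbf{The van der Pol oscillator}. The simulations in~\cite{BSSW} use the explicit Euler discretization of a plant of the form
\[
\dot x_1=x_2,\qquad\dot x_2=\delta(x_1)x_2-x_1+u,
\]
with a smooth nonconstant function $\delta$. Take $\Omega=(-2,2)^2$ and $\U=(-2,2)$. Assumption~\ref{a:acc} holds because $g_1$ and $[f,g_1]$ are independent. The Euler map is control-affine by construction. For the exact flow, however, every $\cA_p$ contains only constants.

Indeed, let $\psi\in\cA_p$ be nonconstant, and let $\chi$ be the characteristic polynomial of $\Lambda$ in Theorem~\ref{thm:inv}. At the equilibrium $\bar x=(u,0)$, the Jacobian has eigenvalues $\lambda$ and $1/\lambda$ with $\lambda+1/\lambda=\delta(u)$. By Proposition~\ref{prop:ord}, the leading form of $\psi-\psi(\bar x)$ has a degree $d\in[1:3p]$. It is annihilated by $\chi(L)$, where $L$ is the linearization of $L_u$. Hence $\chi(k_1\lambda+k_2/\lambda)=0$ for some integers $k_1,k_2\ge0$ with $k_1+k_2=d$. This leaves finitely many values of $\lambda$, whereas $\delta$ takes infinitely many values.
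\\

\noindent\textbf{The dimension bound must be exponential}. For the integrator chain $\dot x_1=u$, $\dot x_k=kx_{k-1}$, $2\le k\le n$, the unit step response is $x_k=t^k$. Consider the Hankel matrix $(x_{i+j-1})$ of size $r\times(n-r+1)$. When it is evaluated at $F_t(x,u)$, the coefficient of $u$ has rank one. So all its minors lie in $\cA_1$; compare~\cite{AP}, where such determinants arise as Wronskians. For $2r\le n+1$, the $r\times r$ minors are linearly independent, since their lexicographically leading monomials are their distinct diagonal products. Thus $\dim\cA_1\ge\sum_{0\le2r\le n+1}\binom{n-r+1}{r}$, which is the $(n+2)$-nd Fibonacci number.
\\

\noindent\textbf{The bounds in Theorem~\ref{thm:floor} must be quadratic}. Let $n\ge2$, let $\lambda_1,\dots,\lambda_n$ be real with~\eqref{eq:S}, and consider
\[
\dot x_i=\lambda_i(x_i+u)\quad(i<n),\qquad\dot x_n=\lambda_n(x_n+u)+q(x_1,\dots,x_{n-1},u),
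\]
where $q$ is a quadratic form without a $u^2$-term. Then $\partial_u^2F_t=2e_n\int_0^te^{\lambda_n(t-s)}q(y_1(s))\,\mathrm ds$. With $R'=\binom{n+1}2$, these forms span a space of dimension $R'-1$. So a nonzero $q$ can satisfy any $R'-2$ homogeneous linear conditions. We can thus achieve $\kappa\ge R'$, or control-affinity at any $R'-2$ prescribed sampling times. Note that $R'/R\to1$ as $n\to\infty$.
\\

\noindent\textbf{One sampling time does not imply invariance}. Fix $\Delta t>0$. Write the double integrator $\dot s=w$, $\dot w=u$ in the coordinates $x_1=s-\frac{\Delta t}{2}w$ and $x_2=w+e^{x_1}-1$. Then $x_1^+=x_1+\Delta t\,w$ does not depend on $u$, so $F_{\Delta t}$ is control-affine. But the functions $x_2\circ F_t(\cdot,0)=w+e^{x_1+tw}-1$ span an infinite-dimensional space.
\\

\noindent\textbf{The dictionary may have to depend on the input}. For $a=0$ and $c=(0,1)^\top$, the plant~\eqref{eq:plane} becomes $s\ddot s=u+\frac12\dot s^2$ with $s=1+x_1>0$. Its vector fields satisfy $g_1x_2=s^{-1}$ and $g_1(f\,s^{-k})=-k\,s^{-k-2}$. A space that contains $x_2$ and is invariant under all $L_u$ therefore contains all negative odd powers of $s$. So this affinely sampled plant has no finite dictionary that contains the state and is invariant for all inputs simultaneously.

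\section{Conclusions}

\noindent For smooth, strongly accessible plants, control-affinity at all small sampling times implies a finite Koopman-invariant dictionary for each constant input. If the plant has a nonresonant equilibrium, it implies linearity. For analytic nonlinear plants with such an equilibrium and small sampling times, uniform error bounds for control-affine surrogates must therefore contain a term that no amount of data removes.

\end{document}
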